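\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Wbf}{\mathbf{W}}
\newcommand{\btheta}{\bar{\theta}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\mF}{\boldsymbol{F}}
\newcommand{\mX}{\boldsymbol{X}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assump}{Assumption}

\title{A Short Proof of the Finite-Time Convergence Rates of Decentralized Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zeng, Doan, and Romberg on decentralized stochastic approximation with Markovian data, Lipschitz local operators, and a $1$-point strongly monotone aggregate operator. Our main contribution is a self-contained proof made of two short lemmas and one scalar contraction. The key idea is to follow the total squared error of the network, in which the disagreement between agents is removed by completing a square. Dividing this error by the step size and adding a classical Poisson correction then handles constant and diminishing step sizes together, with no delayed iterates. The resulting rates, $\Ocal(\epsilon)$ and $\Ocal(1/k)$, are free of the logarithmic factors in the original. We also show that the original statement needs two repairs, one for a missing factor equal to the number of agents and one for a step size condition that cannot be met. Our theorem implies the repaired statement.
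\end{abstract}

\section{INTRODUCTION}

Stochastic approximation (SA) \cite{RM} solves an equation using only noisy evaluations of it. In decentralized stochastic approximation (DCSA), the equation is a sum of $N$ pieces, each observed by one agent of a communication network. Agent $i$ holds an operator $F_i:\Xcal_i\times\Rset^d\to\Rset^d$ and observes a Markov chain $\{X_i^k\}$ on $\Xcal_i$ with stationary distribution $\mu_i$. The agents seek a point $\theta^*$, assumed to exist, such that
\begin{align}
\bar F(\theta^*)=0,\qquad\text{where}\quad \bar F\triangleq\sum_{i=1}^N\bar F_i,\qquad \bar F_i(\theta)\triangleq\int F_i(x,\theta)\,\mu_i(dx).
\end{align}
Given weights $W(i,j)$ supported on the network and step sizes $\epsilon_k>0$, they iterate
\begin{align}
\theta_i^{k+1}=\sum_{j=1}^N W(i,j)\,\theta_j^k+\epsilon_kF_i(X_i^k,\theta_i^k).\label{eq:update}
\end{align}

Zeng, Doan, and Romberg \cite[Theorem 1]{ZDR} bound the mean-square error of every agent without assuming that the operators or the iterates are bounded. Their rates are linear convergence to a level $\Ocal(\epsilon\log(1/\epsilon))$ for a constant step size $\epsilon$, and $\Ocal(\log^2(k)/k)$ for step sizes of order $1/k$. The purpose of this paper is to reach these conclusions by a much shorter route.

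\subsection{Main Contribution}

The proof in \cite{ZDR} rests on seven lemmas. It couples three quantities: the error of the network average, the consensus error, and the consensus error one mixing time earlier. It also needs separate arguments for the first mixing period, for the iterations at which the mixing time increases, and for summing the recursion under each step size rule.

Our proof uses two lemmas, each about a single iteration. The first shows that the total error of the network obeys the same kind of inequality as centralized SA. The second writes the Markovian bias as a telescoping difference. Together they give a scalar sequence $V^k$ and constants $a,c$ with
\[
V^{k+1}-c\le(1-a\epsilon_k)(V^k-c)
\]
for both step size rules, so no sum remains to be estimated. A short induction then passes from the network to each agent. No external convergence result is used.

The statement in \cite{ZDR} cannot be proved exactly as printed. Its first part is false for $N\ge16$, because a factor $1/N$ is missing from the contraction rate, and no step size meets the hypothesis of its second part. Section~\ref{sec:original} proves both facts and derives the repaired statement from our theorem. For constant step sizes, we keep the original step size condition and every other original constant.

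\subsection{Related Work}

One approach to Markovian data conditions on the state of the algorithm one mixing time in the past \cite{BRS,SY}. This is the source of the delay and of the mixing-time logarithm in \cite{ZDR}. For a single agent, Mitra \cite{Mitra} simplifies the approach with an induction that bounds the iterates in mean square. That argument still uses delayed iterates and a separate initial phase.

We follow the older approach based on the Poisson equation \cite{BMP} and perturbed Lyapunov functions \cite{KY}. Lemma~\ref{lem:markov} is an instance of this classical technique. Haque and Maguluri \cite{HM} use the Poisson equation to obtain rates without logarithms for centralized nonlinear SA. Their theorem does not apply directly to \eqref{eq:update}, since absorbing the consensus step into the operator produces a Lipschitz constant of order $1/\epsilon_k$. The closest decentralized work is that of Wai \cite{Wai}, who combines the Poisson equation with separate analyses of the average and the consensus error. That paper assumes uniformly bounded noise and bounds a stationarity measure for non-convex problems.

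Our other ingredients also have precedents. Lyapunov functions of the stacked error are used in distributed estimation \cite{KMR}, and Larsson and Michelusi \cite{LM} analyze decentralized gradient descent as a contraction of the stacked iterate. Dividing a Lyapunov function by the step size, under a bound on the increments of $1/\epsilon_k$, appears in the stability analysis of Andrieu, Tadi\'c, and Vihola \cite{ATV}. What we add is the pathwise inequality of Lemma~\ref{lem:network} and the observation that it reduces the theorem of \cite{ZDR}, through these devices, to one scalar recursion. We know of no earlier alternative proof of that theorem at the same generality.

\section{FINITE-TIME ANALYSIS}

This section states our bound on $\E[\|\theta_i^k-\theta^*\|^2]$. For small and slowly decreasing step sizes, the bound is a transient term plus a constant multiple of the current step size. We first fix the setting, which is that of \cite{ZDR}.

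\subsection{Technical Assumptions and Notation}

Let $\Fcal_k$ be generated by the initial iterates and by all samples up to time $k$. The initial iterates may be random, with finite second moments. As in the proofs of \cite{ZDR}, the Markov property refers to this joint history: given $\Fcal_k$, the sample $X_i^{k+1}$ has law $P_i(X_i^k,\cdot)$. The chains need not be independent of each other.

\begin{assump}\label{as:mix}
For each $i$, the distance $\delta_i(t)\triangleq\sup_x d_{TV}(P_i^t(x,\cdot),\mu_i)$ decays geometrically in $t$.
\end{assump}

We only use the consequence $\kappa\triangleq\max_i\sum_{t\ge0}\delta_i(t)<\infty$.

\begin{assump}\label{as:lip}
The operators are measurable, and $\|F_i(x,\theta)-F_i(x,\theta')\|\le L\|\theta-\theta'\|$ for all $i,x,\theta,\theta'$. Moreover, $B\triangleq\max\{L,\sup_{i,x}\|F_i(x,0)\|\}$ is finite.
\end{assump}

In \cite{ZDR}, the chains are described as ergodic on compact spaces. This is used only through Assumption~\ref{as:mix} and the finiteness of $B$.

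\begin{assump}\label{as:mono}
For some $\alpha>0$, we have $\langle\bar F(\theta),\theta-\theta^*\rangle\le-\alpha\|\theta-\theta^*\|^2$ for all $\theta$.
\end{assump}

No individual operator needs to be monotone. Since $\bar F$ is $NL$-Lipschitz, we have $\alpha\le NL$.

\begin{assump}\label{as:W}
The matrix $\Wbf=[W(i,j)]$ is doubly stochastic, and its second largest singular value satisfies $\sigma_2<1$ (with $\sigma_2=0$ if $N=1$).
\end{assump}

\noindent\textbf{Notation.} The average iterate, the optimality error, and the consensus error are
\[
\btheta^k\triangleq\frac1N\sum_{i=1}^N\theta_i^k,\qquad R^k\triangleq\|\btheta^k-\theta^*\|^2,\qquad S^k\triangleq\sum_{i=1}^N\|\theta_i^k-\btheta^k\|^2 .
\]

\subsection{Main Results}

Our bounds involve the constants
\begin{align}
a=\frac{\alpha}{N},\qquad \gamma=1-\sigma_2^2,\qquad T=\kappa+\frac1\gamma,\qquad G=\sup_{i,x}\|F_i(x,\theta^*)\|,\qquad D=\frac{TG^2}{a}.
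\end{align}
Here $a\le L$ is the monotonicity constant of the average operator, and $T$ is the sum of the time scales of the chains and of the network. We consider step sizes that satisfy
\begin{align}
\epsilon_k\le\bar\epsilon\triangleq\min\Big\{\frac{a}{100L^2T},\ \frac{\gamma}{\alpha}\Big\}
\qquad\text{and}\qquad
\frac1{\epsilon_{k+1}}-\frac1{\epsilon_k}\le\frac a2,\qquad\forall k\ge0.\label{eq:steps}
\end{align}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:mix}--\ref{as:W} hold, and let $\{\theta_i^k\}$ be generated by \eqref{eq:update}. Under \eqref{eq:steps}, for every agent $i$ and every $k\ge0$,
\begin{align}
\E\big[\|\theta_i^k-\theta^*\|^2\big]\le p_k\,\E[4S^0+5R^0]+120D\epsilon_k,
\qquad p_k\triangleq\frac{\epsilon_k}{\epsilon_0}\prod_{t=0}^{k-1}(1-a\epsilon_t).\label{eq:general}
\end{align}
This has the following consequences.

\noindent 1. For a constant step size $\epsilon_k=\epsilon\le\bar\epsilon$ and all $k\ge0$,
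\begin{align}
\E\big[\|\theta_i^k-\theta^*\|^2\big]\le(1-a\epsilon)^k\,\E[4S^0+5R^0]+120D\epsilon.\label{eq:constant}
\end{align}
2. Let $\epsilon_k=\epsilon/(k+k_0)$ with any $k_0\ge1$ and $\epsilon\ge2/a$, and let $K$ be any index with $\epsilon_K\le\bar\epsilon$. For all $k\ge K$,
\begin{align}
\E\big[\|\theta_i^k-\theta^*\|^2\big]\le\frac{(K+k_0)\,\E[4S^K+5R^K]+120D\epsilon}{k+k_0},\label{eq:diminishing}
\end{align}
while for all $k\le K$,
\begin{align}
\|\theta_i^k-\theta^*\|^2\le 4S^k+5R^k\le5N\Big(\sqrt{R^0+S^0/N}+\frac GL\Big)^2\prod_{t=0}^{K-1}(1+L\epsilon_t)^2.\label{eq:early}
\end{align}
\end{thm}

If $k_0\ge\epsilon/\bar\epsilon$, we can take $K=0$ and ignore \eqref{eq:early}. The choice $k_0=1$ is the schedule in \cite{ZDR}. The proof is given in Section~\ref{sec:proof}.

\subsection{Main Technical Challenges}

We explain how the proof meets the two obstacles identified in \cite{ZDR}.

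\medskip\noindent\textbf{Unbounded Operators:} When the operators grow linearly, each of $R^k$ and $S^k$ drives the other. We work instead with the total error
\[
U^k\triangleq\frac1N\sum_{i=1}^N\E\big[\|\theta_i^k-\theta^*\|^2\big]=\E\big[R^k+S^k/N\big].
\]
Write $s^2=S^k/N$. Averaging with $\Wbf$ lowers the total squared error by at least $\gamma s^2$. The cost of disagreement is at most $6\epsilon_kMs$, where $M$ bounds the size of the operators at the current iterate. The net cost is at most $9\epsilon_k^2M^2/\gamma$ for every value of $s$. A term of order $\epsilon_k^2M^2$ is already present for a single agent, so stability requires no estimate of the consensus error.

\medskip\noindent\textbf{Markovian Samples:} Up to a small remainder, the bias at time $k$ is a difference $H^k-H^{k+1}$. It enters the recursion for $U^k$ with the factor $2\epsilon_k$. This suggests dividing by the step size and using
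\begin{align}
V^k\triangleq\Big(\frac1{\epsilon_k}-\frac a2\Big)U^k+2H^k.\label{eq:V}
\end{align}
The term $a/2$ pays for the change of step size. The desired rate $U^k=\Ocal(\epsilon_k)$ then amounts to a constant upper bound on $V^k$.

\subsection{Time-Varying \& Directed Communication Graphs}

The proof uses $\Wbf$ one iteration at a time and never uses symmetry. Theorem~\ref{thm:main} therefore holds unchanged for any deterministic sequence of doubly stochastic matrices whose second singular values are at most $\sigma_2$. We do not treat graphs that are connected only over windows of time, an extension mentioned without proof in \cite{ZDR}.

\section{APPLICATION TO THE ORIGINAL STATEMENT}\label{sec:original}

In this section, we compare Theorem~\ref{thm:main} with \cite[Theorem 1]{ZDR}, where the initial iterates are deterministic. Nothing here is needed for the proof of Theorem~\ref{thm:main}.

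We treat the mixing time $\tau(\epsilon)$ as the proofs in \cite{ZDR} do. It is a positive integer, nonincreasing in $\epsilon$, with $\delta_i(\tau(\epsilon))\le\epsilon$ for all $i$. For small step sizes it is bounded by $\beta\log(1/\epsilon)$. The original step size conditions involve a threshold $\eta=\min\{1/(NC_{\epsilon,1}),\gamma/(NC_{\epsilon,2})\}$, whose constants satisfy $C_{\epsilon,1}\ge45B/\alpha$ and $C_{\epsilon,2}\ge\max\{16B,768B^2/\alpha\}$ by definition. Since $\alpha\le NB$,
\begin{align}
\eta\le\min\Big\{\frac1{45},\ \frac{\gamma}{16NB},\ \frac{a\gamma}{768B^2}\Big\}.\label{eq:eta}
\end{align}
The original bounds also use $C_1=(66B^2+90BL+\frac{45}2)(\|\theta^*\|^2+1)$.

\subsection{Constant Step Size}\label{sec:orig-const}

The printed claim is that, if $\tau=\tau(\epsilon)$ and $\epsilon\tau\le\eta$, then for all $k>\tau$,
\begin{align}
\E\big[\|\theta_i^k-\theta^*\|^2\big]\le\Big(1-\frac{\alpha\epsilon}8\Big)^{k-\tau}\frac{4S^0+7\|\btheta^0\|^2+C_1}{\gamma}+\frac{208N\beta C_1}{\alpha\gamma}\,\epsilon\log\frac1\epsilon.\label{eq:printed}
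\end{align}

\noindent\textbf{The Missing Factor:} Take $d=1$, $F_i(x,\theta)=-\theta$, and $\theta_i^0=z$ for all $i$. Then $\alpha=N$, $\theta^*=0$, and $\theta_i^k=(1-\epsilon)^kz$. Dividing \eqref{eq:printed} by $z^2$ and letting $z\to\infty$ gives $(1-\epsilon)^{2k}\le(7/\gamma)(1-N\epsilon/8)^{k-\tau}$. If $N\ge16$, this fails for large $k$, because $(1-\epsilon)^2>1-N\epsilon/8>0$. The rate must therefore scale with $\alpha/N$. The factor $1/N$ is dropped from the cross term in the proof of \cite[Lemma 4]{ZDR}.

\medskip\noindent\textbf{The Repaired Bound:} Suppose $\epsilon\tau\le\eta$. On bounded functions, the operator $P_i^t-\mu_i$ has norm $2\delta_i(t)$, and $P_i^{t+\tau}-\mu_i=(P_i^t-\mu_i)(P_i^\tau-\mu_i)$. Hence $\delta_i(t+\tau)\le2\epsilon\,\delta_i(t)\le\delta_i(t)/2$. Summing over $t$ gives $\kappa\le2\tau$, and so $T\le3\tau/\gamma$. By \eqref{eq:eta}, we have $\epsilon T\le a/(256L^2)$ and $\alpha\epsilon\le\gamma/16$. Thus
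\begin{align}
\epsilon\tau(\epsilon)\le\eta\quad\Longrightarrow\quad\epsilon\le\bar\epsilon.\label{eq:implies}
\end{align}
Next, $G^2\le2B^2(\|\theta^*\|^2+1)\le C_1/33$, and Young's inequality gives $5R^0\le7\|\btheta^0\|^2+\frac{35}2\|\theta^*\|^2\le7\|\btheta^0\|^2+C_1$. So \eqref{eq:constant} yields, for all $k\ge0$,
\[
\E\big[\|\theta_i^k-\theta^*\|^2\big]\le\Big(1-\frac{\alpha\epsilon}N\Big)^k\big(4S^0+7\|\btheta^0\|^2+C_1\big)+\frac{11NC_1}{\alpha\gamma}\,\epsilon\tau(\epsilon).
\]
This implies \eqref{eq:printed} with $\alpha\epsilon/8$ replaced by $\alpha\epsilon/(8N)$ and no other change.

One could instead repair the statement by imposing Assumption~\ref{as:mono} on $\bar F/N$, so that the constant called $\alpha$ in \cite{ZDR} is our $a$. Then \eqref{eq:eta} still holds, and the last display gives the printed inequality verbatim.

\subsection{Diminishing Step Size}

The printed claim is a bound of order $\log^2(k)/k$ for $\epsilon_k=\epsilon/(k+1)$. With $\tau_k=\tau(\epsilon_k)$, its hypotheses are $\epsilon\ge8/\alpha$ and
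\begin{align}
\epsilon_{k-\tau_k}\tau_k\le\eta\qquad\text{whenever }k\ge\tau_k.\label{eq:printed-tv}
\end{align}
These are incompatible. At the first index with $k\ge\tau_k$, we have $k-1<\tau_{k-1}\le\tau_k\le k$, so $\tau_k=k$. Then \eqref{eq:printed-tv} gives $\epsilon_0\tau(\epsilon_0)\le\eta$. This forces $\epsilon\le1/(16NB)$, whereas $8/\alpha\ge8/(NB)$.

The lower bound on $\epsilon$ also needs the missing factor. In the example above with $\epsilon=8/\alpha$ and $N>16$, the squared error has exact order $k^{-16/N}$, which is not $\Ocal(\log^2(k)/k)$.

With the corrected requirement $\epsilon\ge8N/\alpha$, there are two natural ways to make \eqref{eq:printed-tv} attainable, and Theorem~\ref{thm:main} covers both.
\begin{itemize}
\item Shift the schedule to $\epsilon/(k+k_0)$. Then \eqref{eq:printed-tv} gives $\epsilon_0\tau(\epsilon_0)\le\eta$ as above, and by \eqref{eq:implies} the bound \eqref{eq:diminishing} holds with $K=0$.
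\item Keep the schedule, and impose \eqref{eq:printed-tv} only from an index $K\ge\tau_K$ onward. Then $\epsilon_K\tau(\epsilon_K)\le\eta$, and by \eqref{eq:implies} the bound \eqref{eq:diminishing} holds with this $K$.
\end{itemize}
In both cases our bound is $\Ocal(1/k)$, so it lies below the printed right-hand side for all large $k$. For small $k$ our explicit constants replace the printed ones, which were attached to an empty hypothesis.

\section{Proof of Main Theorem}\label{sec:proof}

\subsection{Preliminaries}

Since the rows of $\Wbf$ sum to one, we may translate the iterates and operators so that $\theta^*=0$. This changes none of the quantities in Theorem~\ref{thm:main}.

Let $\Th$ and $\mF(\mX,\Th)$ be the $N\times d$ matrices with rows $\theta_i^\top$ and $F_i(X_i,\theta_i)^\top$. The update is
\[
\Th^{k+1}=\Wbf\Th^k+\epsilon_k\mF(\mX^k,\Th^k).
\]
We give such matrices the inner product $\langle\mathbf Y,\mathbf Z\rangle=\frac1N\sum_i\langle y_i,z_i\rangle$ and the corresponding norm. A vector is identified with the matrix that repeats it in every row, which preserves its norm. Then $\btheta^k$ is the orthogonal projection of $\Th^k$ onto the matrices with equal rows. We set
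\[
s_k\triangleq\|\Th^k-\btheta^k\|,\qquad M_k\triangleq L\|\Th^k\|+G,
\]
so that $S^k=Ns_k^2$ and $U^k=\E[\|\Th^k\|^2]$. By Assumption~\ref{as:W}, the matrix $\Wbf\Th^k$ has row average $\btheta^k$. Assumptions \ref{as:lip} and \ref{as:W} also give
\begin{align}
\|\mF(\mX^k,\Th^k)\|\le M_k,\qquad \|\Wbf\Th^k-\btheta^k\|\le\sigma_2s_k.\label{eq:basic}
\end{align}
In particular $\|\Th^{k+1}\|\le\|\Th^k\|+\epsilon_kM_k$, and so
\begin{align}
M_{k+1}\le(1+L\epsilon_k)M_k.\label{eq:growth}
\end{align}
All expectations below are therefore finite. The sampling noise enters through
\[
g(\mX,\theta)\triangleq\frac1N\sum_{i=1}^N\big\langle\theta,F_i(X_i,\theta)-\bar F_i(\theta)\big\rangle.
\]

\begin{lem}\label{lem:network}
For any step sizes and all $k\ge0$,
\[
\|\Th^{k+1}\|^2\le(1-2a\epsilon_k)\|\Th^k\|^2+2\epsilon_k\,g(\mX^k,\btheta^k)+\frac{10}{\gamma}\epsilon_k^2M_k^2.
\]
\end{lem}

\begin{lem}\label{lem:markov}
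If $L\epsilon_k\le1$ for all $k$, there are real numbers $H^k$ such that for all $k\ge0$,
\[
\E[g(\mX^k,\btheta^k)]\le H^k-H^{k+1}+6\kappa\epsilon_k\E[M_k^2],
\qquad |H^k|\le2\kappa\big(LU^k+G\sqrt{U^k}\big).
\]
\end{lem}

Lemma~\ref{lem:network} deals with the network and Lemma~\ref{lem:markov} with the Markov chains. Both are proved in the appendix.

\subsection{Proof of Theorem \ref{thm:main}}

Assume \eqref{eq:steps}. Since $a\le L$ and $\E[M_k^2]\le2L^2U^k+2G^2$, we have
\begin{align}
aT\epsilon_k\le LT\epsilon_k\le\frac1{100},\qquad
T\epsilon_k\E[M_k^2]\le a\Big(\frac{U^k}{50}+2D\epsilon_k\Big).\label{eq:small}
\end{align}
As $T\ge1$, Lemma~\ref{lem:markov} applies. Define $V^k$ by \eqref{eq:V}.

\medskip\noindent\textbf{Total Error:} We use in turn the second condition in \eqref{eq:steps}, the two lemmas, and \eqref{eq:small} to get
\begin{align}
V^{k+1}&\le\frac{U^{k+1}}{\epsilon_k}+2H^{k+1}
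\le\Big(\frac1{\epsilon_k}-2a\Big)U^k+2H^k+12T\epsilon_k\E[M_k^2]\notag\\
&\le V^k-\frac54aU^k+24aD\epsilon_k.\label{eq:drift}
\end{align}
The bound on $|H^k|$, the inequality $4xy\le x^2/16+64y^2$, and \eqref{eq:small} show that $\epsilon_kV^k$ is close to $U^k$:
\begin{align}
|\epsilon_kV^k-U^k|\le\Big(\frac{a\epsilon_k}2+4LT\epsilon_k+\frac1{16}\Big)U^k+64T^2G^2\epsilon_k^2\le\frac{U^k}9+D\epsilon_k.\label{eq:close}
\end{align}
In particular, $\frac54U^k\ge\frac{10}9U^k\ge\epsilon_k(V^k-D)$. Substituting this into \eqref{eq:drift} gives the contraction
\[
V^{k+1}-25D\le(1-a\epsilon_k)(V^k-25D).
\]
We iterate it from $V^0-25D\le\frac{10}9U^0/\epsilon_0$ and apply \eqref{eq:close} once more to obtain
\begin{align}
U^k\le\frac98\epsilon_k(V^k+D)\le\frac54p_kU^0+30D\epsilon_k.\label{eq:total}
\end{align}

\noindent\textbf{Individual Agents:} Since $\E[\|\theta_i^k\|^2]\le NU^k$, the rates already follow from \eqref{eq:total}. This step only avoids the extra factor $N$. Let
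\[
b_k\triangleq p_k\,\E\big[S^0+\tfrac54R^0\big]+30D\epsilon_k.
\]
Then $U^k\le b_k$ by \eqref{eq:total}, because either $N\ge2$ or $S^0=0$. We show by induction that $\E[S^k]\le b_k$, which is clear for $k=0$. By \eqref{eq:basic}, $s_{k+1}\le\sigma_2s_k+\epsilon_kM_k$. Convexity of the square and $1-\sigma_2\ge\gamma/2$ give
\[
s_{k+1}^2\le\sigma_2s_k^2+\frac{\epsilon_k^2M_k^2}{1-\sigma_2}\le\Big(1-\frac\gamma2\Big)s_k^2+2T\epsilon_k^2M_k^2.
\]
We multiply by $N$ and use \eqref{eq:small}, the induction hypothesis, and $\alpha\epsilon_k\le\gamma$:
\[
\E[S^{k+1}]\le\Big(1-\frac\gamma2\Big)b_k+2\alpha\epsilon_k\Big(\frac1{50}+\frac1{15}\Big)b_k
\le\Big(1-\frac\gamma4\Big)b_k\le\frac{1-a\epsilon_k}{1+a\epsilon_k/2}\,b_k\le b_{k+1}.
\]
The third inequality uses $a\epsilon_k\le\gamma/100$, and the last uses $\epsilon_{k+1}/\epsilon_k\ge1/(1+a\epsilon_k/2)$. This completes the induction. Finally, $\E[\|\theta_i^k\|^2]\le2\E[R^k]+2\E[S^k]\le4b_k$, which is \eqref{eq:general}.

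\medskip\noindent\textbf{Constant Step Size:} Here $p_k=(1-a\epsilon)^k$, which gives \eqref{eq:constant}.

\medskip\noindent\textbf{Diminishing Step Size:} Here $1/\epsilon_{k+1}-1/\epsilon_k=1/\epsilon\le a/2$, so \eqref{eq:steps} holds from time $K$ onward. Applying \eqref{eq:general} to the iteration started at time $K$, and bounding the product by one, gives \eqref{eq:diminishing}. The bound \eqref{eq:early} follows from \eqref{eq:growth} and $4S^k+5R^k\le5N\|\Th^k\|^2\le5N(M_k/L)^2$.\qed

\section{CONCLUSION}

We have given a short proof of the finite-time rates of DCSA under Markovian sampling, in a corrected form and without logarithmic factors. In the recursion for the total error, the network and the Markov chains each contribute one second-order term, with weights $1/(1-\sigma_2^2)$ and $\kappa$. A natural next question is whether an equally short argument covers networks that are connected only over windows of time.

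\appendix
\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma \ref{lem:network}}

We drop the index $k$. By orthogonality and \eqref{eq:basic},
\[
\|\Th\|^2=\|\btheta\|^2+s^2,\qquad \|\Wbf\Th\|^2\le\|\btheta\|^2+\sigma_2^2s^2=\|\Th\|^2-\gamma s^2.
\]
We split the cross term into three parts and bound them by Assumption~\ref{as:mono}, Assumption~\ref{as:lip}, and \eqref{eq:basic}, respectively:
\begin{align*}
\langle\Wbf\Th,\mF(\mX,\Th)\rangle
&=\langle\btheta,\mF(\mX,\btheta)\rangle+\langle\btheta,\mF(\mX,\Th)-\mF(\mX,\btheta)\rangle+\langle\Wbf\Th-\btheta,\mF(\mX,\Th)\rangle\\
&\le g(\mX,\btheta)-a\|\btheta\|^2+L\|\btheta\|s+Ms\\
&\le g(\mX,\btheta)-a\|\Th\|^2+3Ms.
\end{align*}
The last line uses $L\|\btheta\|\le M$ and $as^2\le Ms$. Expanding the square now gives
\[
\|\Wbf\Th+\epsilon\mF(\mX,\Th)\|^2\le(1-2a\epsilon)\|\Th\|^2+2\epsilon g(\mX,\btheta)+(6\epsilon Ms-\gamma s^2)+\epsilon^2M^2.
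\]
The lemma follows from $6\epsilon Ms-\gamma s^2\le9\epsilon^2M^2/\gamma$ and $\gamma\le1$.\qed

\subsection{Proof of Lemma \ref{lem:markov}}

Let $\phi_i(y,\theta)=\langle\theta,F_i(y,\theta)\rangle$, and define
\[
h(\mX,\theta)\triangleq\frac1N\sum_{i=1}^N\sum_{t=0}^\infty\int\phi_i(y,\theta)\,\big(P_i^t(X_i,dy)-\mu_i(dy)\big),\qquad H^k\triangleq\E[h(\mX^k,\btheta^k)].
\]
We have $\phi_i(y,0)=0$ and $|\phi_i(y,\theta')-\phi_i(y,\theta)|\le\|\theta'-\theta\|(G+L\|\theta\|+L\|\theta'\|)$. The signed measure in the $t$-th term has absolute mass at most $2\delta_i(t)$. Hence the series converges uniformly in $\mX$, and
\begin{align}
|h(\mX,\theta')-h(\mX,\theta)|\le2\kappa\|\theta'-\theta\|\big(G+L\|\theta\|+L\|\theta'\|\big).\label{eq:hlip}
\end{align}
Taking $\theta'=0$ and $\theta=\btheta^k$, and using $\E[\|\btheta^k\|^2]\le U^k$, gives the bound on $|H^k|$.

The terms with $t=0$ add up to $g(\mX,\theta)$, and one step of the chains shifts $t$ to $t+1$. Since $\btheta^k$ is $\Fcal_k$-measurable,
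\[
\E[h(\mX^{k+1},\btheta^k)\mid\Fcal_k]=h(\mX^k,\btheta^k)-g(\mX^k,\btheta^k).
\]
Taking expectations, we get
\[
\E[g(\mX^k,\btheta^k)]=H^k-H^{k+1}+\E\big[h(\mX^{k+1},\btheta^{k+1})-h(\mX^{k+1},\btheta^k)\big].
\]
By \eqref{eq:basic}, $\|\btheta^{k+1}-\btheta^k\|\le\epsilon_kM_k$, and so $G+L\|\btheta^k\|+L\|\btheta^{k+1}\|\le(2+L\epsilon_k)M_k\le3M_k$. By \eqref{eq:hlip}, the last expectation is at most $6\kappa\epsilon_k\E[M_k^2]$.\qed

\end{document}
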